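# Estimating the Joint Law of a Regression Estimator: A Phase Transition in the Leverages

Claude

*Autonomous unpublished manuscript*

Consider a linear model with $n$ observations, $p$ parameters and i.i.d. errors of unknown law. We ask when the $p$-dimensional law of the least squares error, given the design, can be estimated from the data in total variation. Let the errors be normal location mixtures with a sub-Gaussian mixing law. If all leverages are below a small constant, the minimax error has exact order $(p/n)^{1/2}$. If the leverages have a limiting distribution with endpoints $h_-,h_+$, and the largest leverage tends to $h_+$, there is a transition at $h_-+h_+=1$. Below it, a bootstrap stays within bounded $\chi^2$-divergence of the true law, in probability and uniformly over a fixed infinite-dimensional neighborhood of the normal distribution. Above it, the minimax error tends to one on every such neighborhood. For rows $x_i\sim N(0,s_iI)$ with i.i.d. scales ranging over $[s_-,s_+]$, the critical value of $p/n$ is $E\,s/(s+\sqrt{s_-s_+})$. For these designs, and errors having an exponential moment and a normal component, consistent estimation ends at $p\asymp n/\log n$.

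*Key words and phrases:* total variation, bootstrap, least squares, leverage, minimax risk.

## 1. INTRODUCTION

A strong central limit theorem approximates the probabilities of all events at once. Portnoy [15] obtained such a theorem for the regression score $\sum y_i\psi(R_i)$, conditionally on a design drawn from a scale mixture of normal laws, when $p$ is below $n^{2/3}$ by a logarithmic factor. His approximating law involves the error distribution only through one variance. For larger $p$, more of that distribution shows. If $\psi(R)$ has fourth cumulant $k_4$, the fourth cumulant tensor of the score has squared norm at least $k_4^2p^4/n^3$, whatever the design. This suggests the question studied here: *beyond the range of the normal approximation, can the law of the score be approximated on all sets by anything computed from the data?*

We treat $\psi(r)=r$, for which the score is the normalized least squares error. The answer comes from a competition between the fitted values and the residuals. Let $H$ be the hat matrix. Near the normal law, the information about the $k$th cumulant of the errors is proportional to $\sum H_{ij}^k$ in the estimation error and to $\sum(I-H)_{ij}^k$ in the residuals. For large even $k$ these grow roughly like $nh_+^k$ and $n(1-h_-)^k$. Thus, when $h_-+h_+>1$, the law of the estimator should depend on features of the errors that the data cannot reveal. We prove this. We also prove that, when $h_-+h_+<1$ and the errors are near normal, all cumulants can be learned well enough simultaneously.

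Earlier work on the bootstrap uses weaker notions of approximation. Bickel and Freedman [3] treat contrasts when $p/n\to0$, and the whole least squares vector in the Mallows metric in the range $p^2/n\to0$. Mammen [13] treats contrasts of $M$-estimators, and Lopes [12] treats ridge contrasts for nearly low-rank designs. With $p$ proportional to $n$, El Karoui and Purdom [8] study a single coordinate, and Liang and Ma [11] study bootstrap variances. Strong normal approximations for linear images of product measures are given in [15] and, in relative entropy, by Bubeck and Ganguly [4]. The ratio $p/n=1/2$ occurs in a different problem, exact testing of one coefficient, in Wen, Wang and Wang [17]. We know of no earlier minimax result for the joint law in total variation.

Several of our tools are borrowed. Deconvolving the leave-one-out prediction errors was proposed in [8]. Projecting empirical moments onto a class of mixing laws follows Wu and Yang [18]. Moment bounds for the $\chi^2$-divergence between normal mixtures are classical; see Ingster and Suslina [10], and Han and Niles-Weed [9] for recent bounds between two high-dimensional mixtures.

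The model is
$$Y_i=x_i'\beta+R_i,\qquad i=1,\dots,n,$$
where the $R_i$ are i.i.d. with law $G$ and the design $X$ is fixed, of rank $p\ge1$. With $\hat\beta$ the least squares estimator and $y_i=(X'X)^{-1/2}x_i$, put
$$W=\sum_{i=1}^n y_iR_i=(X'X)^{1/2}(\hat\beta-\beta),$$
and let $P_G$ be the law of $W$. Write $H=(y_i'y_j)$, $Q=I-H$, $h_i=H_{ii}$ and $h=\max h_i$. Then $\sum y_iy_i'=I$, $\sum h_i=p$, and the residual vector is $QR$.

Let $d(P,P')=\sup_A|P(A)-P'(A)|$ and $\chi^2(P,P')=\int(dP/dP')^2dP'-1$. For a class $\mathcal C$ of error laws define
$$r_n(\mathcal C)=\inf_{\hat P}\ \sup_{\beta,\ G\in\mathcal C}E\,d(\hat P,P_G),$$
where $\hat P$ ranges over all probability laws computed from the data. Our upper bounds are attained by bootstrap laws $P_{\hat G}$, with $\hat G$ computed from the residuals.

We use two classes of errors and two conditions on the design.

**(G)** For $\eta>0$, $\mathcal M(\eta)$ is the set of laws $\mu$ with $\int e^{tx}d\mu\le e^{\eta t^2/2}$ for all real $t$, and $\mathcal G_\eta=\{\mu*N(0,1):\mu\in\mathcal M(\eta)\}$.

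**(E)** For fixed $b\ge2$ and $0<\varepsilon<1$, $\mathcal E$ is the set of laws $G$ with $ER=0$, $Ee^{|R|/b}\le2$ and $G\ge\varepsilon N(0,1)$.

**(X)** The empirical distribution of $h_1,\dots,h_n$ converges weakly to a law $\Pi\ne\delta_1$ whose support has endpoints $h_-\le h_+$, and $h\to h_+$.

**(XD)** $x_i=s_i^{1/2}z_i$, with $z_i$ i.i.d. $N_p(0,I)$. The $s_i$ are i.i.d., independent of the $z_i$, and their support has endpoints $0<s_-\le s_+<\infty$.

**Remark.** The class $\mathcal G_\eta$ contains the contaminated normal laws $(1-t)N(0,1)+tN(0,1+\eta)$. For suitable constants, $\mathcal E$ contains the Laplace and logistic laws. Condition (XD) is Portnoy's design model.

Section 2 states the results and proves the upper bounds. Section 3 proves the lower bounds, and Section 4 treats (XD).

## 2. THE APPROXIMATION THEOREMS FOR $W$

**Theorem 2.1.** *Assume (X), and put $\Delta=1-h_--h_+$.*

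(i) *There is an absolute constant $c_1>0$ with the following property. If $\Delta>0$ and $\eta\le c_1\Delta^2$, there are an estimator $\hat G\in\mathcal G_\eta$ and a constant $C=C(\Pi,\eta)$ such that, for large $n$, all $\beta$ and all $G\in\mathcal G_\eta$,*
$$E\log\{1+\chi^2(P_G,P_{\hat G})\}+E\log\{1+\chi^2(P_{\hat G},P_G)\}\le C.\tag{2.1}$$
*In particular, $\limsup r_n(\mathcal G_\eta)<1$.*

(ii) *For every $\eta>0$,*
$$\liminf r_n(\mathcal G_\eta)\ \ge\ 1-\prod_{k=2,4,6,\dots}\left(1+\frac{\int x^k\,d\Pi}{2\int(1-x)^{k-1}d\Pi}\right)^{-1/4}.\tag{2.2}$$
*In particular, $r_n(\mathcal G_\eta)\to1$ if $\Delta<0$ or if $\Pi=\delta_{1/2}$.*

**Theorem 2.2.** *Let $\mathcal C$ be $\mathcal G_\eta$, for any $\eta>0$, or $\mathcal E$. There are constants $c,C>0$, depending only on $\mathcal C$, such that for $n\ge2$:*

(i) *$r_n(\mathcal C)\ge c(p/n)^{1/2}$ for every design.*

(ii) *$r_n(\mathcal C)\le C(p/n)^{1/2}$ if $\mathcal C=\mathcal G_\eta$ and $h\le c$, or if $\mathcal C=\mathcal E$ and $h\le c/\log n$.*

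(iii) *$\liminf r_n(\mathcal E)\ge1/(4e^2)$ if at least half of the leverages exceed $16/(b^2\log n)$.*

**Corollary.** *Assume (XD), and evaluate $r_n$ at the realized design.*

(a) *For each $\eta>0$, $r_n(\mathcal G_\eta)\to0$ in probability if and only if $p/n\to0$.*

(b) *There are constants $c,C>0$ such that $r_n(\mathcal E)\to0$ in probability if $p\le cn/\log n$, but not if $p\ge Cn/\log n$.*

(c) *Let $p/n\to\kappa\in(0,1)$, and put*
$$\kappa^*=E\,\frac{s_1}{s_1+\sqrt{s_-s_+}}.$$
*If $\kappa<\kappa^*$ and $\eta$ is small enough, then $r_n(\mathcal G_\eta)$ is bounded away from one with probability tending to one. If $\kappa>\kappa^*$, then $r_n(\mathcal G_\eta)\to1$ in probability for every $\eta>0$. For constant $s_i$ we have $\kappa^*=1/2$, and the second conclusion also holds at $\kappa=1/2$.*

**Remarks.** (1) Since $P(A)^2\le\{1+\chi^2(P,P')\}P'(A)$, inequality (2.1) implies that the bootstrap law and the true law agree about which events are rare.

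(2) For constant $s_i$, the value $1/2$ has a geometric explanation. If $p\le n/2$, a random $p$-dimensional subspace of the residual space has the same law as the column space of $X$. Hence, on average over $X$, any two error laws are at least as easy to distinguish from the residuals as from $W$.

(3) Theorem 2.1(i) is proved only for small $\eta$, although $\eta$ does not shrink with $n$. We do not settle the case $\Delta=0$ in general, or the problem for nonlinear $\psi$.

The proofs use the following notation. Let $\mathcal M(\eta,B)$ be the weakly compact set of $\mu\in\mathcal M(\eta)$ with $\int x^8d\mu\le B$. It equals $\mathcal M(\eta)$ when $B$ is a large enough multiple of $\eta^4$. For $\mu\in\mathcal M(\eta)$ the entire function $M_\mu(z)=\int e^{zx}d\mu$ satisfies
$$M_\mu(0)=1,\qquad M_\mu'(0)=0,\qquad |M_\mu(z)|\le e^{\eta|z|^2/2}.$$
For an entire function $f$ with $f(0)=f'(0)=0$, put
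$$\|f\|_\theta=\sup_{z\ne0}|f(z)|\,|z|^{-2}e^{-\theta|z|^2/2}.$$
Thus $\|M_\nu-M_\mu\|_\theta<\infty$ when $\mu,\nu\in\mathcal M(\eta)$ and $\theta\ge\eta$.

For small $\eta$, Lemmas 2.1 and 2.2 below show that this norm controls the law of $W$ when $\theta$ is below about $1/h_+$. Lemma 2.3 shows that $M_\mu$ is estimable in this norm at rate $n^{-1/2}$ when $\theta$ is above about $1/(1-h_-)$.

*Proof of Theorem 2.1(i).* Put
$$a=h_-+\frac\Delta4,\qquad \theta_1=\frac{1+\Delta/8}{1-a},\qquad\theta=\frac{1+\Delta/2}{1-a},\qquad\delta=\frac\Delta{16}.$$
Since $1-2a\ge\Delta/2$, we have $a<1/2$ and $\rho:=a/(1-a)\le1-\Delta/2$. Also
$$\rho\theta\le\frac1{1-a},\qquad(1+\delta)^2\theta_1\le\frac{1+\Delta/3}{1-a},\qquad h_+\theta\le1-\frac\Delta4.$$
For $c_1$ small enough, the conditions (2.7) of Lemma 2.3 therefore hold, and $h\theta+11\eta\le1-\Delta/8$ for large $n$.

By (X), a fraction of the leverages bounded away from zero is at most $a$. If $G=\mu*N(0,1)$, Lemma 2.3 with $\sigma=1$ gives $E\|M_{\hat\mu}-M_\mu\|_\theta^2\le C/n$. Take $\hat G=\hat\mu*N(0,1)$ and apply Lemma 2.2 in both orders to get (2.1). The last assertion follows from the standard bound $1-d\ge\frac12(1+\chi^2)^{-1}$ and Jensen's inequality. ∎

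*Proof of Theorem 2.2(ii).* For any $\eta$, the conditions (2.7) hold with
$$a=1/20,\qquad\delta=1,\qquad\theta_1=2(2+c_0\eta),\qquad\theta=7\theta_1.$$
So if $h\le1/20$, Lemma 2.3 gives
$$E\|M_{\hat\mu}-M_\mu\|_\theta\le C(B)\,n^{-1/2},\qquad\theta=14(2+c_0\eta).\tag{2.3}$$
For $\mathcal G_\eta$, the result follows from Lemma 2.1 with $\tau=1$.

Now let $G=\varepsilon N(0,1)+(1-\varepsilon)\mu\in\mathcal E$. Take $\xi\sim\mu$ and $L=4b\log n$, and let $\bar\xi=\xi I(|\xi|\le L)$. Its mean $u$ is $O(n^{-2})$. Define
$$\tilde\mu=\{\mathcal L(\bar\xi)+|u|\,\delta_{-\operatorname{sgn}u}\}/(1+|u|).$$
This law is centered, is supported in $[-L,L]$, has $\int e^{|x|/b}d\tilde\mu\le C$, and is within $O(n^{-2})$ of $\mu$. Replacing $\mu$ by $\tilde\mu$ changes both the law of the data and $P_G$ by $O(1/n)$.

We have $M_{\tilde\mu}(t)\le1+Ct^2$ for $|t|\le1/(2b)$, and $M_{\tilde\mu}(t)\le e^{L|t|}\le e^{2bLt^2}$ otherwise. It therefore suffices to treat the class
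$$\mathcal D=\{\varepsilon N(0,1)+(1-\varepsilon)\nu:\nu\in\mathcal M(\eta,B)\}\subset\mathcal M(\eta,B),$$
where $\eta=C\log n$ and $B$ is a large constant. Lemma 2.3 with $\sigma=0$ gives (2.3) for the error law itself, with $\theta=O(\log n)$. After division by $1-\varepsilon$, it gives (2.3) for the component $\nu$.

Condition on the set $T$ of errors drawn from the normal component. The matrix Chernoff bound [16] gives
$$P\Big\{\lambda_{\min}\Big(\sum_{i\in T}y_iy_i'\Big)\le\varepsilon/2\Big\}\le p\,e^{-\varepsilon/(8h)}\le1/n.$$
Off this event, $W$ is the sum of $\sum_{i\notin T}y_i\xi_i$, a $N(0,\frac\varepsilon2I)$ vector, and an independent normal vector whose law is free of $\nu$. Lemma 2.1 with $\tau^2=\varepsilon/2$ applies because $h\le c/\log n$. Averaging over $T$ completes the proof. ∎

The lemmas use two elementary facts. First, for positive semidefinite matrices, Schur's product theorem gives
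$$A\circ B\preceq\|A\|\operatorname{diag}(B).\tag{2.4}$$

Second, let $\phi$ be the $N_p(0,I)$ density, and let $\gamma_p(dz)=\pi^{-p}e^{-|z|^2}dz$ on $\mathbb C^p$. Let $m$ be a signed measure on $\mathbb R^p$ whose variation has all exponential moments, and put $\hat m(z)=\int e^{z'v}m(dv)$. Bargmann's identity [1] states that
$$\int(m*\phi)^2/\phi=\int|\hat m|^2d\gamma_p .$$
Indeed, both sides equal $\sum_\alpha(\int v^\alpha dm)^2/\alpha!$, by expansion in Hermite polynomials and in monomials respectively. If $m$ and a vector $V$ are random, the Cauchy–Schwarz inequality then gives
$$\int\frac{\{E\,(m*\phi)(w-V)\}^2}{E\,\phi(w-V)}\,dw\le E\int|\hat m|^2d\gamma_p.\tag{2.5}$$
In Lemmas 2.1 and 2.2, $D=M_\nu-M_\mu$, and indices with $y_i=0$ are omitted.

**Lemma 2.1.** *Fix $J\subset\{1,\dots,n\}$ and $\tau>0$. Let $P^\mu$ be the law of $\sum_{i\in J}y_i\xi_i+\tau Z$, where the $\xi_i\sim\mu$ and $Z\sim N_p(0,I)$ are independent. If $\mu,\nu\in\mathcal M(\eta)$ and $h(\theta+2\eta)\le\tau^2/2$, then*
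$$d(P^\mu,P^\nu)\le2\tau^{-2}p^{1/2}\|D\|_\theta.$$

*Proof.* By scaling, take $\tau=1$. Let $\mu_t=\mu+t(\nu-\mu)$ for $0\le t\le1$, and let $f_t$ be the density of $P^{\mu_t}$. Take $\xi_i\sim\mu_t$ and $V=\sum_Jy_i\xi_i$. Let $m$ be the sum over $i\in J$ of the images of $\nu-\mu$ under $x\mapsto y_i(x-\xi_i)$. Then
$$\partial_tf_t(w)=E\,(m*\phi)(w-V),\qquad\hat m(z)=\sum_Jg_i(y_i'z),$$
where $g_i(w)=e^{-\xi_iw}D(w)=\sum_{k\ge2}a_{ik}w^k$. By orthogonality of homogeneous polynomials and (2.4),
$$\int|\hat m|^2d\gamma_p=\sum_kk!\sum_{i,j}a_{ik}\bar a_{jk}H_{ij}^k\le\sum_kk!\sum_i|a_{ik}|^2h_i^{k-1}=\sum_i\frac1{h_i}\int|g_i(\sqrt{h_i}\,w)|^2d\gamma_1.$$
Now $E|g_i(w)|^2\le\|D\|_\theta^2|w|^4e^{(\theta+2\eta)|w|^2}$, and $\int|w|^4e^{s|w|^2}d\gamma_1=2(1-s)^{-3}$ for $s<1$. Hence (2.5) gives
$$\Big(\int|\partial_tf_t|\Big)^2\le\int(\partial_tf_t)^2/f_t\le16\,p\,\|D\|_\theta^2.$$
Integrate over $t$. ∎

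Lemma 2.1 is useless once its right side exceeds one. Reaching the transition requires a multiplicative bound.

**Lemma 2.2.** *Let $G=\mu*N(0,1)$ and $G'=\nu*N(0,1)$, with $\mu,\nu\in\mathcal M(\eta)$. If $h\theta+11\eta<1$, then*
$$\log\{1+\chi^2(P_{G'},P_G)\}\le\frac{34\,p\,\|D\|_\theta^2}{(1-h\theta-11\eta)^3}.$$

*Proof.* Take $\xi_i\sim\mu$ and $V=\sum y_i\xi_i$. Let $m$ be the image of $\bigotimes_i(\delta_{\xi_i}+\nu-\mu)$ under $x\mapsto\sum y_i(x_i-\xi_i)$. The product measure has expectation $\nu^{\otimes n}$, so $P_{G'}$ has density $E(m*\phi)(w-V)$. By (2.5) and independence,
$$1+\chi^2\le\int\prod_iF(y_i'z)\,d\gamma_p,\qquad F(w)=E|1+e^{-\xi_1w}D(w)|^2.$$

The geometric Brascamp–Lieb inequality [2] states that if orthogonal projections $E_i$ and weights $c_i>0$ satisfy $\sum c_iE_i=I$, then $\int\prod f_i(E_iz)^{c_i}dz\le\prod(\int f_i)^{c_i}$ for $f_i\ge0$. Apply it in $\mathbb C^p=\mathbb R^{2p}$ to the planes $\mathbb Cy_i$, with $c_i=h_i$, absorbing the Gaussian density into the $f_i$. This gives
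$$\log(1+\chi^2)\le\sum_ih_i\log\int F(\sqrt{h_i}\,w)^{1/h_i}d\gamma_1.\tag{2.6}$$

Write $F=1+U$, so that
$$U(w)=2\operatorname{Re}\{M_\mu(-w)D(w)\}+M_\mu(-2\operatorname{Re}w)|D(w)|^2.$$
Since $|D|\le2e^{\eta|w|^2/2}$, we have $|U|\le4e^{5\eta|w|^2/2}|D|$. Also
$$|M_\mu(w)-1|\le2E\{\cosh(|w|\xi_1)-1\}\le2(e^{\eta|w|^2/2}-1),$$
and the same holds for $\nu$. Thus $1+|D|\le1+4(e^{\eta|w|^2/2}-1)\le e^{2\eta|w|^2}$. Minkowski's inequality now gives
$$F\le(1+e^{\eta|w|^2}|D|)^2\le e^{6\eta|w|^2}.$$

For $q\ge1$ and $U\ge-1$, Taylor's formula gives
$$(1+U)^q\le1+qU+q^2U^2\max(1,1+U)^q.$$
Use this with $q=1/h_i$. The first term of $U$ is harmonic and vanishes at zero, so it integrates to zero. The $i$th summand in (2.6) is therefore at most
$$\frac{17}{h_i}\int|D(\sqrt{h_i}\,w)|^2e^{11\eta|w|^2}d\gamma_1\le\frac{34\,h_i\|D\|_\theta^2}{(1-h\theta-11\eta)^3}.$$
Sum over $i$. ∎

**Lemma 2.3.** *There is an absolute constant $c_0\ge2$ with the following property. Let $R_i=\xi_i+\sigma\zeta_i$, where $\sigma\in\{0,1\}$ is known, and the $\zeta_i\sim N(0,1)$ and $\xi_i\sim\mu$ are independent. Let $\mu$ belong to a known weakly closed set $\mathcal D\subset\mathcal M(\eta,B)$. Suppose that $m\ge1$ leverages are at most $a<1/2$. Put $\rho=a/(1-a)$ and $\theta_0=(1-a)^{-1}+c_0\eta$, and assume that $0<\delta\le1$ and*
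$$\theta_1>\theta_0,\qquad\theta_1\ge\rho\theta+2\eta,\qquad\theta\ge(1+\delta)^2(\theta_1+3\eta/\delta).\tag{2.7}$$
*Then some $\hat\mu\in\mathcal D$, computed from the residuals, satisfies*
$$E\|M_{\hat\mu}-M_\mu\|_\theta^2\le\frac{C(B)}{(1-\rho)^2}\,\frac{\theta_1}{\theta_1-\theta_0}\,\frac n{m^2}.$$

*Proof.* Throughout, $i$ ranges over the $m$ indices of low leverage. Put $\lambda_{ij}=Q_{ij}/Q_{ii}$, and let $\Lambda$ be the matrix with rows $\lambda_i$. Then
$$\lambda_{ii}=1,\qquad\sum_{j\ne i}\lambda_{ij}^2=\frac{h_i}{1-h_i}\le\rho,\qquad|\lambda_i|^2\le\frac1{1-a},\qquad\|\Lambda\|\le2.$$
The leave-one-out prediction errors $u_i=\lambda_i'R$ are functions of the residuals. Define
$$\hat\Psi(z)=\frac1m\sum_i\big\{\exp(zu_i-\tfrac12\sigma^2z^2|\lambda_i|^2)-zu_i\big\}.$$
Its expectation is
$$\Psi_\mu=M_\mu N_\mu,\qquad N_\mu(z)=\frac1m\sum_i\prod_{j\ne i}M_\mu(\lambda_{ij}z).$$
Let $\hat\mu$ minimize $\|\hat\Psi-\Psi_\nu\|_{\theta_1}$ over $\nu\in\mathcal D$. Since $|\Psi_\nu|\le e^{\eta|z|^2}$ and $\theta_1>2\eta$, the criterion is continuous on the compact set $\mathcal D$. So a measurable minimizer exists, and
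$$\|\Psi_{\hat\mu}-\Psi_\mu\|_{\theta_1}\le2\|\hat\Psi-\Psi_\mu\|_{\theta_1}.\tag{2.8}$$

*The variance of $\hat\Psi$.* Write $\lesssim$ for an inequality up to a factor $C(B)e^{c\eta|z|^2}$, with $c$ absolute. Put $V_i=e^{z\lambda_i'\xi}$. Hölder's inequality and the sub-Gaussian bound give $\|V_i\|_2\lesssim1$ and $\|V_i-1\|_2\lesssim|z|$.

Given $\xi$, expand $m\hat\Psi$ in Hermite polynomials of $\zeta$. With $K=\Lambda\Lambda'$, (2.4) gives $\|K^{\circ k}\|\le4(1-a)^{1-k}$. The conditional variance of $m\hat\Psi$ is therefore at most
$$4|z|^2\sum_i|V_i-1|^2+\sum_{k\ge2}\frac{4|z|^{2k}}{k!\,(1-a)^{k-1}}\sum_i|V_i|^2.$$
Its expectation is $\lesssim m|z|^4e^{|z|^2/(1-a)}$.

The conditional mean of $m\hat\Psi$ is $A=\sum_i(V_i-z\lambda_i'\xi)$. Let a superscript $(j)$ indicate that $\xi_j$ is replaced by zero. The Efron–Stein inequality gives $\operatorname{Var}A\le\sum_j\|A-A^{(j)}\|_2^2$. By Taylor's formula,
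$$A-A^{(j)}=z\xi_j\sum_i\lambda_{ij}(V_i^{(j)}-1)+\epsilon_j,\qquad|\epsilon_j|\le|z\xi_j|^2e^{|z\xi_j|}\sum_i\lambda_{ij}^2|V_i^{(j)}|.$$
Since $\sum_i\lambda_{ij}^2\le4$, we have
$$\|\epsilon_j\|_2\lesssim|z|^2,\qquad\Big\|\sum_i\lambda_{ij}(V_i^{(j)}-V_i)\Big\|_2\lesssim|z|.$$
Moreover, $\xi_j$ is independent of the $V_i^{(j)}$, and
$$\sum_j\Big|\sum_i\lambda_{ij}(V_i-1)\Big|^2\le4\sum_i|V_i-1|^2.$$
Hence $\operatorname{Var}A\lesssim n|z|^4$. For a suitable $c_0$ we conclude that
$$E|\hat\Psi(z)-\Psi_\mu(z)|^2\le C(B)\,nm^{-2}|z|^4e^{\theta_0|z|^2}.$$

Every entire function $v$ satisfies the reproducing kernel bound
$$|v(z)|^2e^{-\theta_1|z|^2}\le\frac{\theta_1}\pi\int_{\mathbb C}|v(w)|^2e^{-\theta_1|w|^2}dw.$$
Applied to $v=(\hat\Psi-\Psi_\mu)/z^2$, it yields
$$E\|\hat\Psi-\Psi_\mu\|_{\theta_1}^2\le C(B)\frac{\theta_1}{\theta_1-\theta_0}\frac n{m^2}.\tag{2.9}$$

*Inversion.* Let $\nu\in\mathcal D$ and $D=M_\nu-M_\mu$. Telescoping the products gives
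$$|M_\mu(N_\nu-N_\mu)|\le\rho\|D\|_\theta|z|^2e^{(\rho\theta+2\eta)|z|^2/2}.$$
Since $DN_\nu=\Psi_\nu-\Psi_\mu-M_\mu(N_\nu-N_\mu)$, it follows that
$$\|DN_\nu\|_{\theta_1}\le A_0:=\|\Psi_\nu-\Psi_\mu\|_{\theta_1}+\rho\|D\|_\theta.$$

We must divide by $N_\nu$, which may have zeros. Fix $z\ne0$, and consider the circle of radius $r=(1+\delta)|z|$. Because $N_\nu(0)=1$, Jensen's formula shows that the mean of $\log^-|N_\nu|$ on this circle is at most the mean of $\log^+|N_\nu|$, which is at most $\eta r^2/2$. The Poisson kernel at $z$ is at most $3/\delta$. By subharmonicity,
$$\log|D(z)/z^2|\le\log A_0+\frac{\theta_1r^2}2+\frac3\delta\,\frac{\eta r^2}2\le\log A_0+\frac{\theta|z|^2}2.$$
Thus $\|D\|_\theta\le A_0$. As $\|D\|_\theta$ is finite,
$$(1-\rho)\|D\|_\theta\le\|\Psi_\nu-\Psi_\mu\|_{\theta_1}.$$
Take $\nu=\hat\mu$, and use (2.8) and (2.9). ∎

## 3. THE LOWER BOUNDS

*Proof of Theorem 2.1(ii).* Fix $K$, and let $k$ range over $\{2,4,\dots,2K\}$. Pass to a subsequence along which $r_n=r_n(\mathcal G_\eta)$ tends to its lower limit and
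$$n^{-1}\sum_{i,j}H_{ij}^k\to\alpha_k,\qquad n^{-1}\sum_{i,j}Q_{ij}^k\to\omega_k.$$
Keeping only diagonal terms for the lower bounds, and using (2.4) for the upper bound, we get
$$\alpha_k\ge\int x^kd\Pi,\qquad0<\omega_k\le\int(1-x)^{k-1}d\Pi.\tag{3.1}$$

Let $v=\eta/2$, and let $\varphi_k$ be the orthonormal Hermite polynomials. For $t\in\mathbb R^K$, let $\mu_t$ have density, relative to $N(0,v)$, proportional to
$$\Big\{1+\frac1{2\sqrt n}\sum_kt_k\Big(\frac{1+v}v\Big)^{k/2}\varphi_k(x/\sqrt v)\Big\}^2.$$
Then $M_{\mu_t}(s)=e^{vs^2/2}\{1+n^{-1/2}q(s)\}$, where $q$ is an even polynomial with $q(0)=0$ and with bounded degree and coefficients. So $G_t=\mu_t*N(0,1)$ belongs to $\mathcal G_\eta$ for large $n$.

By Mehler's formula,
$$\frac{dG_t}{dG_0}(r)=1+n^{-1/2}\sum_kt_k\varphi_k\Big(\frac r{\sqrt{1+v}}\Big)+n^{-1}\tilde q(r),$$
where $\tilde q$ is a polynomial of bounded degree and coefficients with $G_0$-mean zero. Under $G_0$, the likelihood ratio $L_t$ of $(R_1,\dots,R_n)$ therefore satisfies
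$$\log L_t=t'S-\tfrac12|t|^2+o_P(1),\qquad S_k=n^{-1/2}\sum_i\varphi_k\Big(\frac{R_i}{\sqrt{1+v}}\Big).\tag{3.2}$$
Both $L_t$ and its limit in law have mean one. Hence $L_t$ and its conditional expectations are uniformly integrable.

Give $t$ a prior $\varpi$ with finite support, and let $(X'X)^{1/2}\beta\sim N(0,A^2I)$ independently. The data are equivalent to $(QR,(X'X)^{1/2}\beta+W)$. As $A\to\infty$ with $n$ fixed, the second component becomes, in total variation, independent of $(t,QR)$. So in bounding $r_n$ below we may assume that $\hat P$ depends only on $QR$ and independent randomization.

Let $\mathcal A(P,P')=\int\sqrt{dP\,dP'}$, so that $1-d\le\mathcal A$. Let $t,t'$ be independent draws from the posterior given $QR$. The Cauchy–Schwarz inequality gives
$$E[\mathcal A(\hat P,P_{G_t})\mid QR]\le\{E[\mathcal A(P_{G_t},P_{G_{t'}})\mid QR]\}^{1/2}.$$
With $\ell_t=E_0[L_t\mid QR]$, it follows that
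$$(1-r_n)^2\le E_0\,\frac{\sum_{t,t'}\varpi_t\varpi_{t'}\ell_t\ell_{t'}\mathcal A(P_{G_t},P_{G_{t'}})}{\sum_t\varpi_t\ell_t}.\tag{3.3}$$

Lemma 3.1 below, with $\Gamma=H$, gives
$$\mathcal A(P_{G_t},P_{G_{t'}})\to\exp\Big\{-\tfrac18\sum_k\alpha_k(t_k-t_k')^2\Big\}.\tag{3.4}$$
With $\Gamma=Q$, it shows that $(\ell_t)$ converges in law to the likelihood ratios of independent observations $N(t_k,1/\omega_k)$. The ratio in (3.3) is at most $\sum\varpi_t\ell_t$, so it is uniformly integrable. The right side of (3.3) therefore converges to the mean of the right side of (3.4), taken over two posterior draws in this normal model.

That mean is continuous under weak convergence of the prior, because the posteriors converge weakly and the marginal densities converge in $L^1$. Let $\varpi$ tend to $N(0,s^2I)$. The differences $t_k-t_k'$ are then independent $N(0,2/(\omega_k+s^{-2}))$ variables. Letting $s\to\infty$ gives
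$$(1-\liminf r_n)^2\le\prod_k\Big(1+\frac{\alpha_k}{2\omega_k}\Big)^{-1/2}.$$
Use (3.1) and let $K\to\infty$ to obtain (2.2).

If $\Delta<0$, the ratios in (2.2) tend to infinity, since their $k$th roots tend to $h_+/(1-h_-)>1$. If $\Pi=\delta_{1/2}$, they all equal $1/4$. In both cases the product is zero. ∎

**Lemma 3.1.** *Let $\Gamma=\Gamma_n$ be orthogonal projections of $\mathbb R^n$ with $n^{-1}\sum\Gamma_{ij}^k\to g_k$, and put $\bar S=E_0[S\mid\Gamma R]$. Under $G_0$, $\bar S$ converges in law to $N(0,\operatorname{diag}g_k)$, and for each $t$,*
$$E_0[L_t\mid\Gamma R]=\exp\Big\{t'\bar S-\tfrac12\sum_kg_kt_k^2\Big\}+o_P(1).$$

*Proof.* Let $R^*$ be an independent copy of $R$, and let $\tilde S$ be $S$ evaluated at $\Gamma R+(I-\Gamma)R^*$. Given $\Gamma R$, the vectors $S$ and $\tilde S$ are i.i.d.

The variables $S_k,\tilde S_k,\bar S_k$ lie in the $k$th Wiener chaos. With $e_i$ the coordinate vectors, $S_k$ has kernel $(nk!)^{-1/2}\sum e_i^{\otimes k}$. Its nontrivial self-contractions have norm $O(n^{-1/2})$, and the same holds for $\tilde S_k$. The kernel of $\bar S_k$ is obtained by applying $\Gamma^{\otimes k}$. This cannot increase those norms, which are squared Schatten 4-norms of flattenings of the kernel.

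By the theorems of Nualart–Peccati and Peccati–Tudor [14, Theorems 5.2.7 and 6.2.3], a vector of multiple integrals of fixed orders is asymptotically normal if its covariance converges and all these contractions tend to zero. Here $\operatorname{Var}\bar S_k=n^{-1}\sum\Gamma_{ij}^k$. The vectors $\bar S$, $S-\bar S$ and $\tilde S-\bar S$ are uncorrelated, so they are independent normal vectors in the limit.

For bounded continuous $f$, put $\bar f(x)=Ef(x+N)$, where $N\sim N(0,\operatorname{diag}(1-g_k))$. Then
$$E_0\{E_0[f(S)\mid\Gamma R]-\bar f(\bar S)\}^2=E_0\{f(S)-\bar f(\bar S)\}\{f(\tilde S)-\bar f(\bar S)\}\to0.$$
Take $f(x)=\min\{e^{t'x-|t|^2/2},A\}$ and let $A\to\infty$, using (3.2) and uniform integrability. ∎

*Proof of Theorem 2.2(i) and (iii).* For any $G,G'\in\mathcal C$, the triangle inequality gives the two-point bound
$$r_n(\mathcal C)\ge\tfrac12\,d(P_G,P_{G'})\{1-d(G^{\otimes n},G'^{\otimes n})\}.\tag{3.5}$$

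For (i), take $G=N(0,1)$ and $G'=N(0,1+u/\sqrt n)$. Both belong to $\mathcal C$ if the constant $u\le1/3$ is small enough; for $\mathcal E$, note that $Ee^{|\zeta|/2}<1.6$ for standard normal $\zeta$. By [6], the distance between $N_k(0,I)$ and $N_k(0,(1+x)I)$ lies between $1/100$ and $3/2$ times $\min(1,x\sqrt k)$. Apply this with $k=p$ and with $k=n$.

For (iii), take $G=N(0,1)$ and
$$G'=\Big(1-\frac1n\Big)N(0,1)+\frac1{2n}(\delta_L+\delta_{-L}),\qquad L=\frac b2\log n.$$
Then $G'\in\mathcal E$ for large $n$, and the factor in braces in (3.5) is at least $(1-1/n)^n$. Consider the event
$$\max_i|y_i'W|/|y_i|>\sqrt{3\log n}.$$
Its probability under $G$ tends to zero. Under $G'$, with probability at least $1/(2e)$ there is exactly one outlier, at an index with $L\sqrt{h_i}\ge2\sqrt{\log n}$. The event then has conditional probability tending to one. So $d(P_G,P_{G'})\ge1/(2e)-o(1)$, and (3.5) gives the result. ∎

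## 4. THE CONDITIONS ON THE DESIGN MATRIX

Limits like the one in part (b) below are known for elliptical designs; see El Karoui [7]. We include the short proof.

**Proposition 4.1.** *Assume (XD).*

(a) *With probability tending to one, $h\le C(p+\log n)/n$ if $p\le n/2$, and $\min h_i\ge cp/n$ if $p/\log n\to\infty$.*

(b) *If $p/n\to\kappa\in(0,1)$, then*
$$\max_i\Big|h_i-\frac{us_i}{1+us_i}\Big|\to0$$
*in probability, where $u>0$ solves $E\{us_1/(1+us_1)\}=\kappa$.*

*Proof.* Let $T_i=\sum_{j\ne i}x_jx_j'$. The extreme singular values of a $k\times p$ standard normal matrix lie in $[\sqrt k-\sqrt p-t,\sqrt k+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [5]. So, with probability tending to one, $\|X'X\|\le Cn$. If $p/n$ is bounded away from one, then also $\max_i\|T_i^{-1}\|\le C/n$. Part (a) follows from $h_i=x_i'(X'X)^{-1}x_i$ and $\chi_p^2$ tail bounds.

For (b), write $h_i=s_iq_i/(1+s_iq_i)$, with $q_i=z_i'T_i^{-1}z_i$. Given $T_i$ with $\|T_i^{-1}\|\le C/n$, the variable $q_i-\operatorname{tr}T_i^{-1}$ has fourth moment $O(n^{-2})$. Also
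$$0\le\operatorname{tr}T_i^{-1}-\operatorname{tr}(X'X)^{-1}\le\|T_i^{-1}\|.$$
Hence $\max_i|q_i-u_n|\to0$ in probability, where $u_n=\operatorname{tr}(X'X)^{-1}$. Since $\sum h_i=p$, monotonicity and the law of large numbers give $u_n\to u$. ∎

*Proof of the Corollary.* Parts (a) and (b) follow from Theorem 2.2 and Proposition 4.1(a).

For (c), Proposition 4.1(b) shows that every subsequence has a further subsequence along which (X) holds almost surely, with
$$h_\pm=\frac{us_\pm}{1+us_\pm}.$$
The sign of $h_-+h_+-1$ is that of $u^2s_-s_+-1$. Since $\kappa$ increases strictly with $u$, and equals $\kappa^*$ at $u=(s_-s_+)^{-1/2}$, this is also the sign of $\kappa-\kappa^*$. If the $s_i$ are constant, then $\Pi=\delta_\kappa$. Theorem 2.1 now applies. ∎
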